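\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bk}{\mathbf{k}}
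\newcommand{\fm}{\mathfrak{m}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sS}{\mathscr{S}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Optimal Liquidation with Trading at the Barrier and Nonlinear Neumann Problem of Backward SPDEs with Singular Terminal Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor in a one-sided target zone must close a position by time $T$. She may trade in the primary market, in a dark pool and, in local time, at the barrier, with $q$th-power costs, $q>1$. The coefficients are random, bounded, Lipschitz in space and superparabolic, the impact coefficients are bounded away from zero, and the barrier impact is continuous and of class $H^{1/4}$ in time. We characterize the value function by a backward stochastic partial differential equation (BSPDE) with a nonlinear Neumann condition and a singular terminal condition. This equation has a unique nonnegative strong solution that is bounded on $[0,T']$ for each $T'<T$. At the barrier the solution blows up at the rate $(T-t)^{-(q-1)(1-\frac1{2q})}$ instead of the usual $(T-t)^{-(q-1)}$. Under a quantitative continuity condition at $T$, we identify the exact profile and constant. Under the same condition, an investor who starts at the barrier with a short horizon sells asymptotically everything there, yet incurs only the fraction $1/q$ of her expected cost there. An example shows that pathwise continuity of the coefficients does not suffice for the formula for the constant.
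\end{abstract}

\section{Introduction}

We work on a complete probability space $(\Omega,\bar\sF,\bP)$ carrying three independent objects: Wiener processes $W$ and $B$ of dimensions $d$ and $m$, and a Poisson random measure $\Pi(dt,dz)$ with intensity $dt\,\mu(dz)$, where $\mu$ is a finite measure on a Euclidean Borel set $\cZ$. Their joint augmented filtration is $(\bar\sF_t)_{t\in[0,T]}$, and that of $W$ alone is $(\sF_t)_{t\in[0,T]}$. We write $E_t=E[\,\cdot\,|\bar\sF_t]$ and $\cD=[0,\infty)$.

Given $(t,x,y)\in[0,T)\times\bR\times\cD$, the position $x_s$ and the price $y_s$ evolve on $[t,T]$ according to
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx_s&=-\xi_s\,ds-\zeta_s\,dL_s-\int_\cZ\rho_s(z)\,\Pi(ds,dz),&&x_t=x,\\
dy_s&=\beta_s(y_s)\,ds+\sigma_s(y_s)\,dW_s+\bar\sigma_s(y_s)\,dB_s+dL_s,&&y_t=y.
\end{aligned}\right.
\end{equation}
Here $y_s\ge0$, and $L$ is continuous and nondecreasing with $L_t=0$ and $\int_t^Ty_s\,dL_s=0$. A control $(\xi,\zeta,\rho)$ is \textit{admissible} if it is $\bar\sF$-predictable, the integrals in the first line converge absolutely, and $x_T=0$ a.s. For a fixed $q\in(1,\infty)$, the accumulated cost is defined by $\cC_t=0$ and
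\begin{equation}\label{cost}
d\cC_s=\Big(\eta_s(y_s)|\xi_s|^q+\lambda_s(y_s)|x_s|^q+\int_\cZ\gamma_s(y_s,z)|\rho_s(z)|^q\,\mu(dz)\Big)ds+\nu_s|\zeta_s|^q\,dL_s,
\end{equation}
and the value function is
\begin{equation}\label{value}
V_t(x,y)=\essinf_{(\xi,\zeta,\rho)\text{ admissible}}E_t[\cC_T].
\end{equation}
All coefficients are $\sF$-adapted. The control $\xi$ is the selling rate in the primary market, $\rho$ is the order placed in a dark pool, and $\zeta$ is the selling rate at the barrier per unit of $L$. In a currency target zone \cite{Kr}, one may think of $\zeta$ as trading against the interventions of the central bank.

Problem \eqref{value} joins two models that have so far been studied separately. Neuman and Schied \cite{NS} introduced trading in local time and derived its cost from discrete models. Their investor trades only at the barrier, in a Markovian setting with $q\ge2$, and pays a bounded penalty on the final position. Elliott, Qiu and Wei \cite{EQW} imposed $x_T=0$ and allowed random coefficients, but excluded trading at the barrier. For that problem they proved that $V_t(1,y)$ is comparable to $(T-t)^{-(q-1)}$, uniformly in $y\in\cD$. The same rate is familiar from models without a barrier and with impact bounded above and below; see \cite{AJK,GHQ,GHS,KP,Po}. Another target zone model without terminal constraint is solved in \cite{BMO}.

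We ask what access to the barrier is worth to an investor who must finish. The answer is not evident. Over a short horizon $\tau=T-t$, a price started at the barrier accumulates local time of order $\sqrt\tau\gg\tau$, which suggests a cost of order $\tau^{-(q-1)/2}$. However, the price may leave the barrier and not return, and then the remaining shares cost $\tau^{-(q-1)}$. It turns out that neither exponent is correct.

Throughout the paper,
\[
p=\frac q{q-1},\qquad r=q-1,\qquad \vt=\frac1{2p}=\frac r{2q},
\]
so that $(p-1)r=1$, $pr=q$ and $0<\vt<\min\{r,\frac12\}$. The ansatz $V_t(x,y)=u_t(y)|x|^q$ leads to the BSPDE
\begin{equation}\label{bspde}
\left\{
\begin{aligned}
-du_t(y)&=\big[\cL(u,\psi)(t,y)+F_t(y,u_t(y))\big]dt-\psi_t(y)\,dW_t,&&(t,y)\in[0,T)\times\cD,\\
Du_t(0)&=G_t(u_t(0)),&&t\in[0,T),\\
u_T(y)&=\infty,&&y\in\cD,
\end{aligned}\right.
\end{equation}
where $\alpha=\frac12(|\sigma|^2+|\bar\sigma|^2)$ and, for $v\ge0$,
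\begin{gather*}
\cL(u,\psi)=\alpha D^2u+\sigma^*D\psi+\beta Du,\qquad G_t(v)=r\nu_t^{1-p}v^p,\\
F_t(y,v)=\lambda_t(y)-r\eta_t(y)^{1-p}v^p-\int_\cZ\big(v-\fm(\gamma_t(y,z),v)\big)\,\mu(dz),\\
\fm(\gamma,v)=\min_{\varrho\in[0,1]}\big\{\gamma\varrho^q+v(1-\varrho)^q\big\}.
\end{gather*}

A formal argument predicts the rate. For large $u$ the boundary condition is so strongly absorbing that, on the scale $y\sim\sqrt\tau$, it acts as a zero Dirichlet condition. Hence $Du_t(0)$ should be of order $\tau^{-r-1/2}$. The boundary condition then gives $u_t(0)$ the order $\tau^{-(r+1/2)/p}=\tau^{\vt-r}$. For quadratic costs this is $\tau^{-3/4}$.

Under Assumption \ref{ass1} below, we prove this prediction together with the well-posedness of \eqref{bspde} and a verification theorem. The sharp estimate is also what yields uniqueness. Under the additional Assumption \ref{ass2}, we obtain the exact asymptotics of the value and of the optimal strategy.

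The existing theory of Neumann problems does not cover \eqref{bspde}. Bayraktar and Qiu \cite{BQ} treat boundary data that are prescribed It\^o processes, and their verification theorem requires $\sigma$ to vanish on the boundary. In \cite{EQW} the boundary datum is zero, and the composition $u_s(y_s)$ is handled through a bound on $Du$. Nonlinear Neumann conditions correspond to the generalized BSDEs of Pardoux and Zhang \cite{PZ}. For random coefficients they were recently studied by Buckdahn, Li and Li \cite{BLL}, in the viscosity sense and with finite terminal values. We construct strong solutions for boundary data in the parabolic trace space $H^{1/4}$ of \cite{LM}, and we compute $du_s(y_s)$ with no gradient bound and without requiring $\sigma$ to vanish at the barrier. The weight function, the truncation of the terminal value and the cut-off in time are taken from \cite{EQW}. The reduction to monotone strategies and the use of verification to prove uniqueness follow \cite{GHQ}. Self-similar and time-shifted comparison functions are classical for heat equations with absorption \cite{BPT,MV}; those of Lemma \ref{lem-barrier} are built for the present boundary layer.

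Section 2 states the assumptions and results. Section 3 relates strong solutions to forward-backward SDEs (FBSDEs), and Section 4 treats finite terminal values. The singular problem is solved in Section 5, and its asymptotics are derived in Section 6. The appendix recalls a theorem on backward evolution equations and constructs the self-similar profile.

\section{Preliminaries and main results}

Let $w(y)=(1+y^2)^{-1}$, and let $H^k_w$ be the space of functions $v$ with $wv\in H^k(\cD)$, normed by $\|wv\|_{H^k}$. The norm and inner product of $L^2(\cD)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. For a Hilbert space $\bH$, let $\sL^2(0,T';\bH)$ be the space of square integrable $\sF$-predictable processes, and $\sS^2(0,T';\bH)$ the space of continuous $\sF$-adapted processes with $E\sup_t\|X_t\|_\bH^2<\infty$. Put
\[
\cH_{T'}=\big(\sS^2(0,T';H^1_w)\cap\sL^2(0,T';H^2_w)\big)\times\sL^2(0,T';(H^1_w)^d).
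\]
This is the weighted form of the space $\cH^1$ in \cite{EQW}. If $(u,\psi)\in\cH_{T'}$, then $u$ is a.s. continuous in $(t,y)$. Boundary data will lie in the Hilbert space $\cG_{T'}$ of real $\sF$-predictable processes with
\[
\|g\|_{\cG}^2=E\int_0^{T'}|g_t|^2dt+E\int_0^{T'}\!\!\int_0^{T'}\frac{|g_t-g_s|^2}{|t-s|^{3/2}}\,ds\,dt<\infty .
\]
The letters $c,C$ denote positive constants that may vary, and $A\asymp A'$ means $cA\le A'\le CA$. We use the conventions $\infty\cdot0=0$ and $0/0=0$.

\begin{defn}\label{defn}
A pair $(u,\psi)\in\cH_{T'}$ is a \textit{bounded solution on $[0,T']$} if $u$ is nonnegative and bounded on $\Omega\times[0,T']\times\cD$, the first line of \eqref{bspde} holds in $H^0_w$, and the second holds for a.e. $(\omega,t)$. A \textit{strong solution} of \eqref{bspde} is a pair that is a bounded solution on $[0,T']$ for every $T'<T$ and for which, a.s., $u_t\to\infty$ locally uniformly on $\cD$ as $t\uparrow T$.
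\end{defn}

\begin{ass}\label{ass1}
There are constants $0<\kappa\le1\le\Lambda$ such that the following hold.
\begin{enumerate}
\item[$(\cA1)$] The fields $\beta,\sigma,\bar\sigma,\eta,\lambda$, with values in $\bR,\bR^d,\bR^m,\bR_+,\bR_+$, are $\sF$-predictable, bounded by $\Lambda$ and $\Lambda$-Lipschitz in $y$. The field $\gamma$, with values in $[0,\infty]$, is $\sF$-predictable, jointly measurable and continuous in $y$.
\item[$(\cA2)$] $|\bar\sigma|^2\ge\kappa$ and $\eta\ge\kappa$.
\item[$(\cA3)$] $\nu\in\cG_T$ has continuous paths, and $\kappa\le\nu\le\Lambda$.
\end{enumerate}
\end{ass}

Conditions $(\cA1)$ and $(\cA2)$ follow from the assumptions of \cite{EQW}. Any It\^o process with bounded coefficients and values in $[\kappa,\Lambda]$ satisfies $(\cA3)$.

\begin{thm}\label{thm-main}
Let Assumption \ref{ass1} hold.
\begin{enumerate}[(i)]
\item (Existence and uniqueness). BSPDE \eqref{bspde} has exactly one strong solution $(u,\psi)$ in the sense of Definition \ref{defn}.
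\item (Verification theorem). $V_t(x,y)=u_t(y)|x|^q$. With $Y_s=u_s(y_s)$, an optimal control is
\begin{equation}\label{feedback}
\xi^*_s=\Big(\frac{Y_s}{\eta_s(y_s)}\Big)^{p-1}x^*_{s-},\quad
\zeta^*_s=\Big(\frac{Y_s}{\nu_s}\Big)^{p-1}x^*_{s-},\quad
\rho^*_s(z)=\frac{Y_s^{p-1}\,x^*_{s-}}{\gamma_s(y_s,z)^{p-1}+Y_s^{p-1}}.
\end{equation}
\item (Blow-up rate). Almost surely, for all $(t,y)\in[0,T)\times\cD$,
\begin{equation}\label{twosided}
c\,\Theta(T-t,y)\le u_t(y)\le C\,\Theta(T-t,y),\qquad
\Theta(\tau,y):=\tau^{-r}\Big(\min\Big\{1,\frac y{\sqrt\tau}\Big\}+\tau^\vt\Big),
\end{equation}
where $c,C$ depend only on $q,\kappa,\Lambda,T$ and $\mu(\cZ)$. In particular,
$u_t(0)\asymp(T-t)^{-(q-1)(1-\frac1{2q})}$.
\end{enumerate}
\end{thm}

To describe the constant, let $\Phi:[0,\infty)\to[0,1]$ solve
\begin{equation}\label{ode}
\tfrac12\Phi''+\tfrac z2\Phi'+r\Phi=r\Phi^p,\qquad\Phi(0)=0,\quad\Phi(\infty)=1 .
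\end{equation}
Such a function exists, is concave and has $\Phi'>0$ (Lemma \ref{lem-ode}). For $\bk=(\hat\alpha,\hat\eta,\hat\nu)\in(0,\infty)^3$, set
\begin{equation}\label{defU}
h=\Big(\frac{\Phi'(0)}{r\sqrt{2\hat\alpha}}\Big)^{1/p}\Big(\frac{\hat\nu}{\hat\eta}\Big)^{1/q},\qquad
U(\tau,y;\bk)=\hat\eta\,\tau^{-r}\Big\{\Phi\Big(\frac y{\sqrt{2\hat\alpha\tau}}\Big)+h\tau^\vt\Big\}.
\end{equation}
Write $\bk_t(y)=(\alpha_t(y),\eta_t(y),\nu_t)$.

\begin{ass}\label{ass2}
For each $y$, the process $\bk_\cdot(y)$ is continuous on $[0,T]$. For each $\eps>0$,
\[
\sup_{y\in\cD}\Big\|\bP\Big(\sup_{s\in[t,T]}|\bk_s(y)-\bk_t(y)|>\eps\,\Big|\,\sF_t\Big)\Big\|_{L^\infty(\Omega)}=o\big((T-t)^\vt\big)\quad\text{as }t\uparrow T.
\]
\end{ass}

This holds if the processes $\bk_\cdot(y)$ share a deterministic modulus of continuity. By Doob's inequality, it also holds if they are It\^o processes with uniformly bounded coefficients.

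\begin{thm}\label{thm-asym}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $t\uparrow T$.
\begin{enumerate}[(i)]
\item (Exact profile). $\sup_{y\in\cD}\big|u_t(y)/U(T-t,y;\bk_t(y))-1\big|\to0$ in $L^\infty(\Omega)$. In particular,
\begin{equation}\label{constant}
u_t(0)\sim\bigg(\frac{\Phi'(0)\,\eta_t(0)}{r\sqrt{2\alpha_t(0)}}\bigg)^{1/p}\nu_t^{1/q}\,(T-t)^{-(q-1)(1-\frac1{2q})}.
\end{equation}
\item (Volume). Start the optimal strategy from $(t,x,y)=(t,1,0)$, and put $\ell_t=(\nu_t/u_t(0))^{p-1}\asymp(T-t)^{\frac12+\vt}$. Then, in probability,
\[
\sup_{s\in[t,T]}\big|x^*_s-e^{-L_s/\ell_t}\big|\to0\qquad\text{and}\qquad\int_t^T\zeta^*_s\,dL_s\to1 .
\]
\item (Cost). For the same strategy, in $L^\infty(\Omega)$,
\[
\frac{E_t\int_t^T\nu_s|\zeta_s^*|^q\,dL_s}{V_t(1,0)}\to\frac1q
\qquad\text{and}\qquad
\frac{E_t\int_t^T\eta_s(y_s)|\xi_s^*|^q\,ds}{V_t(1,0)}\to1-\frac1q .
\]
\end{enumerate}
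\end{thm}

Thus the primary market carries a vanishing share of the volume and a fixed share of the expected cost. Informally, that cost is paid when the price leaves the barrier early and for good, an event whose probability has order $(T-t)^\vt$. The values of the coefficients on this rare event therefore matter, as the next result shows.

\begin{prop}\label{prop-example}
Let $d=m=1$, $\beta=\lambda=0$, $\gamma=\infty$, $\sigma=\bar\sigma=1/\sqrt2$ and $\nu=1$. There is an $\sF$-adapted process $\eta$, independent of $y$, with continuous paths and values in $[1,2]$, such that the event $\{\eta_t=1\text{ for all }t\in[0,T]\}$ has probability at least $1/2$ and \eqref{constant} fails a.s. on this event.
\end{prop}

\begin{rmk}
For deterministic coefficients, \eqref{bspde} is a PDE. The simplest case is
\[
\partial_\tau u=\tfrac12D^2u-u^2,\qquad Du(\tau,0)=u(\tau,0)^2,\qquad u(0+,\cdot)=\infty,
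\]
where \eqref{constant} reads $u(\tau,0)\sim\sqrt{\Phi'(0)}\,\tau^{-3/4}$. We know of no earlier statement of this rate.
\end{rmk}

We shall use two elementary facts. First, $\fm$ is continuous, $1$-Lipschitz in $v$, and satisfies $0\le\fm\le v$. Hence $F$ and $-G$ are locally Lipschitz and nonincreasing in $v$, and
\begin{equation}\label{Fbounds}
-\mu(\cZ)v\le F_t(y,v)+r\eta_t(y)^{1-p}v^p\le\Lambda .
\end{equation}
Second, put $X_s=y_s-y-L_s$. Skorohod's formula $L_s=\sup_{s'\in[t,s]}(y+X_{s'})^-$ shows that $L_T$ and $\sup_sy_s$ have moments of all orders, and that
\begin{equation}\label{Lbound}
E_t\Big[L_s^2+\sup_{s'\in[t,s]}|y_{s'}-y|^2\Big]\le C(s-t).
\end{equation}
Assumption \ref{ass1} is in force from now on.

\section{A link between FBSDEs and BSPDEs with nonzero Neumann data}

For $T'\le T$, consider the linear problem
\begin{equation}\label{linear}
-du_t=[\cL(u,\psi)+f]\,dt-\psi_t\,dW_t,\qquad Du_t(0)=g_t\ \text{ a.e.},\qquad u_{T'}=\phi .
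\end{equation}

\begin{thm}\label{thm-link}
Let $(u,\psi)\in\cH_{T'}$ solve \eqref{linear}. Suppose that $f$ and $g$ are bounded and predictable, that $f$ is continuous in $y$, and that $g$ is continuous in $t$. Then, for every starting point $(t,y)$,
\begin{equation}\label{link}
du_s(y_s)=-f_s(y_s)\,ds+g_s\,dL_s+dM_s\quad\text{on }[t,T'],
\end{equation}
where $M$ is a continuous $\bar\sF$-martingale.
\end{thm}

\begin{proof}
Let $k$ be a smooth even probability density, supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Put $k_\delta=\delta^{-1}k(\cdot/\delta)$.

\textbf{Step 1:} We approximate $L$ by $A^\delta_s=2\int_t^s\alpha_{s'}(y_{s'})k_\delta(y_{s'})\,ds'$. The function $j_\delta=k_\delta*|\cdot|$ has $j_\delta''=2k_\delta$ and $j_\delta'(0)=0$. On $\cD$ it satisfies $|j_\delta(y)-y|\le\delta$ and $0\le1-j'_\delta\le1_{[0,\delta]}$. It\^o's formula gives
\[
A^\delta_s=j_\delta(y_s)-j_\delta(y)-\int_t^sj_\delta'(y_{s'})\,dX_{s'} .
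\]
So $EA^\delta_T\le C$ for all $\delta$. Applying this with $2\delta$ and using $2\alpha\ge\kappa$, we get
\begin{equation}\label{occupation}
E\int_t^T1_{\{y_s\le\delta\}}\,ds\le C\delta .
\end{equation}
Moreover,
\[
A^\delta_s-L_s=(j_\delta(y_s)-y_s)-(j_\delta(y)-y)+\int_t^s(1-j'_\delta(y_{s'}))\,dX_{s'},
\]
so \eqref{occupation} gives $E\sup_s|A^\delta_s-L_s|^2\le C\delta$ for $\delta\le1$. Along $\delta=2^{-n}$, the nondecreasing processes $A^\delta$ therefore converge to $L$ uniformly, a.s. Since $g$ is continuous, $\int_t^\cdot g\,dA^\delta\to\int_t^\cdot g\,dL$ in the same sense.

\textbf{Step 2:} For a function $v$ on $\cD$, let $v^\delta(y)=\int_\bR k_\delta(y-z)v(|z|)\,dz$ be the mollification of its even extension. For $v=u_s$ and $v=\psi_s$,
\[
Dv^\delta(y)=\int_\bR k_\delta(y-z)\sgn(z)\,Dv(|z|)\,dz .
\]
In particular $Du^\delta_s(0)=0$ for every $s$, and $D^2u_s^\delta=(D^2u_s)^\delta+2g_sk_\delta$ for a.e. $(\omega,s)$.

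The field $u^\delta_s(y)$ is the inner product of the $L^2$-valued It\^o process $wu_s$ with a smooth $L^2$-valued function of $y$. Hence the classical It\^o--Wentzell formula applies. Its $dL$ term vanishes, and we obtain
\begin{equation}\label{moll}
du_s^\delta(y_s)=(R^\delta_s-f^\delta_s)(y_s)\,ds+g_s\,dA^\delta_s+dM^\delta_s,
\end{equation}
where $M^\delta$ is a continuous local martingale with $M^\delta_t=0$, and
\begin{align*}
R^\delta(y)=\int_\bR k_\delta(y-z)\Big\{&[\alpha(y)-\alpha(|z|)]D^2u(|z|)+[\sgn(z)\sigma(y)-\sigma(|z|)]^*D\psi(|z|)\\
&+[\sgn(z)\beta(y)-\beta(|z|)]Du(|z|)\Big\}\,dz .
\end{align*}

\textbf{Step 3:} Let $y\ge0$ and $|y-z|\le\delta$. If $z>0$, the three square brackets are bounded by $C\delta$. If $z<0$, they are bounded by $C$, and necessarily $y,|z|\le\delta$. With $\Xi=|D^2u|+|D\psi|+|Du|$, it follows that for $y\le b$,
\[
|R^\delta_s(y)|\le C\delta^{1/2}\|\Xi_s\|_{L^2(0,b+1)}+C\delta^{-1/2}1_{\{y\le\delta\}}\|\Xi_s\|_{L^2(0,\delta)} .
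\]
Let $S_b=T'\wedge\inf\{s\ge t:y_s\ge b\}$. By the Cauchy--Schwarz inequality and \eqref{occupation},
\[
E\int_t^{S_b}|R^\delta_s(y_s)|\,ds\le C_b\,\delta^{1/2}+C\Big(E\int_0^{T'}\|\Xi_s\|^2_{L^2(0,\delta)}\,ds\Big)^{1/2}\longrightarrow0 .
\]
Also $u^\delta\to u$ uniformly on $[t,T']\times[0,b]$ a.s., and $f^\delta\to f$ boundedly and pointwise. Thus, in the integrated form of \eqref{moll}, every term other than $M^\delta$ converges uniformly on $[t,S_b]$ in probability. Then so does $M^\delta$, and such a limit of continuous local martingales is a continuous local martingale. Letting $b\to\infty$ gives \eqref{link} with a local martingale $M$. Finally,
\[
\sup_s|M_s|\le C\big(1+\sup_sy_s^2\big)\sup_s\|u_s\|_{H^1_w}+C(1+L_T)
\]
is integrable, so $M$ is a martingale.
\end{proof}

\begin{rmk}
The proof of \cite[Theorem 3.1]{EQW} averages $u$ over $[y,y+\delta]$. This produces an integral of $Du$ against $dL$, which is controlled there by the gradient bound. With the even extension no such integral appears.
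\end{rmk}

\section{Nonlinear Neumann problem of BSPDEs and a comparison theorem}

\begin{prop}\label{prop-linear}
Let $\phi\in L^2(\Omega,\sF_{T'};H^1_w)$, $f\in\sL^2(0,T';H^0_w)$ and $g\in\cG_{T'}$, and let $\cN$ be the sum of their norms. Then \eqref{linear} has a unique solution in $\cH_{T'}$, and $\|(u,\psi)\|_{\cH_{T'}}\le C\cN$. Moreover, for every $\eps>0$,
\begin{equation}\label{trace}
\|u_\cdot(0)\|_\cG\le\eps\cN+C_\eps\|u_\cdot(0)\|_{L^2(\Omega\times(0,T'))}.
\end{equation}
The constants do not depend on the data $(\phi,f,g)$.
\end{prop}

\begin{proof}
\textbf{Step 1:} Let $g=0$. This case is a variant of results in \cite{BQ,EQW}. Since $w'(0)=0$, problem \eqref{linear} is equivalent to the following one for $(v,\varphi)=(wu,w\psi)$:
\[
-dv=(\cA v+\cB\varphi+wf)\,dt-\varphi\,dW,\qquad Dv(0)=0,\qquad v_{T'}=w\phi .
\]
Here $\cA v=\alpha D^2v+b_1Dv+b_0v$ and $\cB\varphi=\sigma^*D\varphi+b_2^*\varphi$, with bounded coefficients $b_i$. For $K\ge1$, put $\tilde v=Kv-D^2v$ and
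\[
\bH=H^1(\cD),\quad\|v\|_\bH^2=K\|v\|^2+\|Dv\|^2;\qquad
\bV=\{v\in H^2(\cD):Dv(0)=0\},\quad\|v\|_\bV=\|\tilde v\| .
\]
The map $v\mapsto\tilde v$ is an isomorphism of $\bV$ onto $L^2$. The pairing $\langle f,v\rangle=(f,\tilde v)$ extends the inner product of $\bH$ and identifies $\bV'$ with $L^2$. We have
\[
2\langle\cA v,v\rangle\le-(2\alpha\tilde v,\tilde v)+C_K\|v\|_\bH\|\tilde v\|,\qquad
\|\cB^*v\|^2_{\bH^d}\le\|\sigma\tilde v\|^2+K^{-1}\|b_2\tilde v\|^2 .
\]
As $2\alpha-|\sigma|^2\ge\kappa$, Theorem \ref{thm-abstract} applies for large $K$. It gives existence, uniqueness and the bound by $C\cN$.

\textbf{Step 2:} For general $g$, extend $g$ by zero to $\bR$. This extension is bounded from $H^{1/4}(0,T')$ to $H^{1/4}(\bR)$; see \cite{LM}. The field
\[
u^\circ_t(y)=-\int_{-\infty}^t\frac1{\sqrt{\pi(t-s)}}\exp\Big(-(t-s)-\frac{y^2}{4(t-s)}\Big)g_s\,ds
\]
is adapted. Its Fourier transform in $t$ is $-\hat g(\varsigma)(1+i\varsigma)^{-1/2}e^{-y\sqrt{1+i\varsigma}}$. So $Du^\circ_t(0)=g_t$ a.e., and Plancherel's theorem gives, pathwise,
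\[
\int_\bR\big(\|u^\circ_t\|_{H^2}^2+\|\partial_tu^\circ_t\|^2\big)dt\le C\int_\bR|1+i\varsigma|^{1/2}|\hat g(\varsigma)|^2d\varsigma\le C\|g\|^2_{H^{1/4}(0,T')} .
\]
Since $L^2(\bR;H^2)\cap H^1(\bR;L^2)$ embeds in $C_b(\bR;H^1)$, we get $\|(u^\circ,0)\|_{\cH_{T'}}\le C\|g\|_\cG$. Now apply Step 1 to $u-u^\circ$, with source $f+\cL(u^\circ,0)+\partial_tu^\circ$ and terminal value $\phi-u^\circ_{T'}$.

\textbf{Step 3:} The equation gives $E\int_0^{T'-\delta}\|u_{t+\delta}-u_t\|^2_{L^2(0,1)}dt\le C\delta\cN^2$. We combine this with the interpolation inequality $|v(0)|^2\le C\|v\|_{L^2(0,1)}^{3/2}\|v\|_{H^2(0,1)}^{1/2}$ and H\"older's inequality to find
\[
E\int_0^{T'-\delta}|u_{t+\delta}(0)-u_t(0)|^2\,dt\le C\delta^{3/4}\cN^2 .
\]
Split the double integral in $\|u_\cdot(0)\|_\cG^2$ at $|t-s|=\delta_0$. It is then bounded by $C\delta_0^{1/4}\cN^2+C\delta_0^{-1/2}\|u_\cdot(0)\|^2_{L^2}$, which proves \eqref{trace}.
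\end{proof}

\begin{rmk}\label{rmk-weak}
For fixed $(t,y)$, the map $(\phi,f,g)\mapsto u_t(y)\in L^2(\Omega)$ is linear and bounded. It is therefore weakly continuous.
\end{rmk}

Fix $(t,y)$ and a stopping time $S\in[t,T]$. A nonnegative continuous process $Y$ on $[t,S]$ is called a \textit{subsolution} (\textit{supersolution}) if
\[
Y+\int_t^\cdot F_s(y_s,Y_s)\,ds-\int_t^\cdot G_s(Y_s)\,dL_s
\]
is a local submartingale (supermartingale). If $(u,\psi)$ is a bounded solution on $[0,T']$, then by Theorem \ref{thm-link} the process $Y_s=u_s(y_s)$ satisfies
\begin{equation}\label{gbsde}
dY_s=-F_s(y_s,Y_s)\,ds+G_s(Y_s)\,dL_s+dM_s\quad\text{on }[t,T'],
\end{equation}
so it is both. Here $M$ is square integrable, because $Y$ is bounded and $L_T\in L^2$.

\begin{thm}\label{thm-comp}
If $Y^1$ is a bounded subsolution and $Y^2$ a bounded supersolution on $[t,S]$, then $(Y^1_t-Y^2_t)^+\le E_t(Y^1_S-Y^2_S)^+$. The same holds for real-valued processes if $F$ and $-G$ are replaced by other bounded functions that are nonincreasing in $v$.
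\end{thm}

\begin{proof}
By monotonicity, the finite variation part of $Y^1-Y^2$ is nondecreasing on $\{Y^1>Y^2\}$. By Tanaka's formula, $(Y^1-Y^2)^+$ is a bounded local submartingale, hence a submartingale.
\end{proof}

\begin{thm}\label{thm-finite}
For each integer $N\ge1$ there is a bounded solution $(u^N,\psi^N)$ on $[0,T]$ with $u^N_T=N$. It satisfies $u^N_\cdot(0)\in\cG_T$ and $u^N\le u^{N+1}$.
\end{thm}

\begin{proof}
Let $F^N,G^N$ be obtained from $F,G$ by replacing $v$ with $v^+\wedge(N+\Lambda T)$. These functions are bounded and Lipschitz in $v$, and $|G^N_t(v)-G^N_s(v)|\le C|\nu_t-\nu_s|$. Set $v^0=0$. Given $v^n$, let $v^{n+1}$ solve \eqref{linear} on $[0,T]$ with data $\big(N,F^N(\cdot,v^n),G^N(v^n(0))\big)$, whose norm we call $\cN_{n+1}$. By induction, $(\cA3)$ and \eqref{trace} show that $\cN_{n+1}<\infty$. Theorem \ref{thm-link} gives
\[
v^{n+1}_t(y)=N+E_t\Big[\int_t^TF^N_s(y_s,v^n_s(y_s))\,ds-\int_t^TG^N_s(v^n_s(0))\,dL_s\Big].
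\]
Hence the $v^n$ are uniformly bounded. By \eqref{Lbound} and integration by parts,
\[
E_t\int_t^Te^{-K(s-t)}(ds+dL_s)\le CK^{-1/2},\qquad K\ge1 .
\]
For large $K$ the iteration is thus contractive in the norm $\esssup_\omega\sup_{t,y}e^{Kt}|v_t(y)|$. So $v^n$ converges uniformly to a continuous field $u^N$.

By \eqref{trace} and the uniform bound,
\[
\cN_{n+1}\le C+C\|v^n_\cdot(0)\|_\cG\le C+\tfrac12\cN_n .
\]
The data are therefore bounded in norm, and they converge weakly to $\big(N,F^N(\cdot,u^N),G^N(u^N(0))\big)$. By Remark \ref{rmk-weak}, $u^N$ is the first component of the solution of \eqref{linear} with these data. In particular $u^N_\cdot(0)\in\cG_T$.

Comparison with the subsolution $0$ and the supersolution $N+\Lambda(T-s)$ gives $0\le u^N\le N+\Lambda T$, so the truncation is inactive. One more application of Theorem \ref{thm-comp} gives $u^N\le u^{N+1}$.
\end{proof}

\section{Unique existence of strong solution and verification theorem}

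\subsection{Two-sided estimates and existence}

Let $\cK=[\kappa/4,2\Lambda^2]^3$. For $\bk=(\hat\alpha,\hat\eta,\hat\nu)\in\cK$ and $\eps\in(0,\frac12]$, define, with $h$ as in \eqref{defU},
\[
U^+(\tau,y;\bk)=(1+\eps)\,\hat\eta\,\tau^{-r}\,\Phi\Big(\frac y{\sqrt{2\hat\alpha\tau}}+\frac{h\tau^\vt}{\Phi'(0)}\Big),\qquad
U^-(\tau,y;\bk)=(1-\eps)\,U(\tau,y;\bk).
\]
By concavity of $\Phi$ we have $U^+\le(1+\eps)U$, and $U\asymp\Theta$ uniformly in $\bk\in\cK$. Also $\inf_yU^+(\tau,y;\bk)\to\infty$ as $\tau\downarrow0$, because $\vt<r$. The correction of order $\tau^\vt$ is placed inside $\Phi$ for $U^+$ and outside $\Phi$ for $U^-$. This gives the error the required sign in each case.

\begin{lem}\label{lem-barrier}
There is $\tau_\eps>0$, depending only on $\eps,q,\kappa,\Lambda$ and $\mu(\cZ)$, such that the following hold for all $\bk\in\cK$, $\tau\in(0,\tau_\eps]$ and $(\omega,t,y)$.
\begin{enumerate}[(i)]
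\item If $\alpha_t(y)\ge\hat\alpha$, $\eta_t(y)\le\hat\eta$ and $\nu_t\le\hat\nu$, then
\[
-\partial_\tau U^++\alpha_tD^2U^++\beta_tDU^++F_t(y,U^+)\le0\ \text{ at }(\tau,y),\qquad DU^+(\tau,0)\le G_t(U^+(\tau,0)).
\]
\item If $\alpha_t(y)\le\hat\alpha$, $\eta_t(y)\ge\hat\eta$ and $\nu_t\ge\hat\nu$, then $U^-$ satisfies the two reverse inequalities.
\end{enumerate}
\end{lem}

\begin{proof}
The choice of $h$ and the identity $p\vt=\frac12$ give
\begin{equation}\label{match}
J:=\frac{\hat\eta\,\Phi'(0)}{\sqrt{2\hat\alpha}}\,\tau^{-r-1/2}=r\hat\nu^{1-p}\big(\hat\eta\,h\,\tau^{\vt-r}\big)^p .
\end{equation}

(i) Put $\delta=h\tau^\vt/\Phi'(0)$ and $z=y/\sqrt{2\hat\alpha\tau}+\delta$. Then $\tau\partial_\tau z=-\frac z2+(\frac12+\vt)\delta$. Divide the left side of the first inequality by $(1+\eps)\hat\eta\tau^{-q}$. By $\Phi''\le0$ and \eqref{Fbounds}, the result is at most
\[
\tfrac12\Phi''+\tfrac z2\Phi'+r\Phi-(\tfrac12+\vt)\delta\Phi'+C\sqrt\tau\,\Phi'+C\tau^q-r(1+\eps)^{p-1}\Phi^p .
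\]
By \eqref{ode}, this equals
\[
-r\big((1+\eps)^{p-1}-1\big)\Phi^p-\big((\tfrac12+\vt)\delta-C\sqrt\tau\big)\Phi'+C\tau^q .
\]
Now $\delta\asymp\tau^\vt$, $\vt<\frac12$ and $\inf_z(\Phi^p+\Phi')>0$. So for small $\tau$ the expression is at most $-c\tau^\vt+C\tau^q\le0$. At the boundary, concavity and \eqref{match} give
\[
DU^+(\tau,0)\le(1+\eps)J,\qquad G_t(U^+(\tau,0))\ge(1+\eps)^p\Big(\frac{\Phi(\delta)}{\delta\,\Phi'(0)}\Big)^pJ .
\]
The last ratio tends to $1$ as $\tau\downarrow0$, which proves the second inequality.

(ii) Put $\delta=h\tau^\vt$ and $z=y/\sqrt{2\hat\alpha\tau}$. After division by $(1-\eps)\hat\eta\tau^{-q}$, and for $\tau\le1$, the differential expression is at least
\[
\tfrac12\Phi''+\tfrac z2\Phi'+r\Phi+(r-\vt)\delta-C\sqrt\tau-r(1-\eps)^{p-1}(\Phi+\delta)^p .
\]
By convexity, $(\Phi+\delta)^p\le(1-\eps)^{1-p}\Phi^p+\eps^{1-p}\delta^p$, and $\delta^p=h^p\sqrt\tau$. Together with \eqref{ode}, this gives the lower bound $(r-\vt)\delta-C_\eps\sqrt\tau$, which is nonnegative for small $\tau$. Finally,
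$DU^-(\tau,0)=(1-\eps)J\ge(1-\eps)^pJ\ge G_t(U^-(\tau,0))$.
\end{proof}

By It\^o's formula, $U^+(T'-s,y_s;\bk)$ is a supersolution as long as $0<T'-s\le\tau_\eps$ and the conditions in (i) hold at $(s,y_s)$. Likewise $U^-(T'-s,y_s;\bk)$ is a subsolution under the conditions in (ii). The parameter $\bk$ may be $\sF_t$-measurable.

In the rest of this section we take $\eps=\frac12$, $\tau_0=\tau_{1/2}\wedge T$, $\bk^+=(\kappa/2,\Lambda,\Lambda)$ and $\bk^-=(\Lambda^2,\kappa,\kappa)$. The conditions in (i) hold everywhere for $\bk^+$, and those in (ii) hold everywhere for $\bk^-$.

\begin{lem}\label{lem-upper}
If $(u,\psi)$ is a bounded solution on $[0,T']$ for every $T'<T$, then the upper bound in \eqref{twosided} holds.
\end{lem}

\begin{proof}
Let $T-\tau_0\le t<T'<T$. Choose $T''\in(t,T')$ so close to $T'$ that $U^+(T'-T'',\cdot\,;\bk^+)$ exceeds the bound of $u$ on $[0,T']$. Theorem \ref{thm-comp} on $[t,T'']$ gives $u_t(y)\le U^+(T'-t,y;\bk^+)$. Now let $T'\uparrow T$. For $t<T-\tau_0$, compare with the supersolution $C+\Lambda(T-s)$ on $[t,T-\tau_0]$, and note that $\Theta\asymp1$ for $\tau\in[\tau_0/2,T]$. By continuity, the bound holds a.s. for all $(t,y)$ at once.
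\end{proof}

\begin{prop}\label{prop-exist}
BSPDE \eqref{bspde} has a strong solution $(u,\psi)$ that satisfies \eqref{twosided}, and $u_t(y)=\lim_Nu^N_t(y)$ a.s. for each $(t,y)\in[0,T)\times\cD$.
\end{prop}

\begin{proof}
\textbf{Step 1:} Fix $T'<T$ and let $\chi_t=T'-t$. By Lemma \ref{lem-upper}, the $u^N$ are bounded on $[0,T']$ uniformly in $N$. Let $u^\infty$ be their increasing limit. The pair $(\chi u^N,\chi\psi^N)$ solves \eqref{linear} with
\[
\phi=0,\qquad f^N=\chi F(\cdot,u^N)+u^N,\qquad g^N=\chi G(u^N(0)).
\]
These data are uniformly bounded, and
\[
|g^N_t-g^N_s|\le C\big(|\chi_tu^N_t(0)-\chi_su^N_s(0)|+|\nu_t-\nu_s|+|t-s|\big).
\]
Their norm $\cN_N$ is finite by Theorem \ref{thm-finite}. By \eqref{trace},
\[
\cN_N\le C+C\|\chi u^N_\cdot(0)\|_\cG\le C+\tfrac12\cN_N,
\]
with $C$ independent of $N$. Hence $(f^N,g^N)$ converges weakly to $\big(\chi F(\cdot,u^\infty)+u^\infty,\ \chi G(u^\infty(0))\big)$.

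Let $(\check u,\check\psi)$ solve \eqref{linear} with these limiting data and $\phi=0$. By Remark \ref{rmk-weak}, $\check u_t(y)=\chi_tu^\infty_t(y)$ a.s. for each $(t,y)$, including $y=0$. By Fubini's theorem, $u^\infty$ may be replaced by $\check u/\chi$ in the data. Thus $(u,\psi)=(\check u,\check\psi)/\chi$ is a bounded solution on $[0,T'']$ for every $T''<T'$. The field $u$ is a continuous version of $u^\infty$, and it determines $\psi$. So the pair does not depend on $T'$.

\textbf{Step 2:} It remains to prove the lower bound in \eqref{twosided}, which implies the terminal condition. Put $T_0=T-\tau_0/2$. Let $t\ge T_0$ and $0<\delta\le\tau_0/2$, and take $N\ge\sup_yU^-(\delta,y;\bk^-)$. Theorem \ref{thm-comp} on $[t,T]$ gives
\[
u_t(y)\ge u^N_t(y)\ge U^-(T+\delta-t,y;\bk^-),
\]
and we let $\delta\downarrow0$.

If $t<T_0$, then $Y_s=u_s(y_s)\le C$ on $[t,T_0]$, so $-F\le CY$ and $G\le CY$ there. By \eqref{gbsde}, $e^{-C(s-t+L_s)}Y_s$ is a supermartingale. Since $Y_{T_0}\ge c$, Jensen's inequality and \eqref{Lbound} give $u_t(y)\ge c\exp(-CT-CE_tL_T)\ge c'$.
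\end{proof}

\subsection{Verification theorem and uniqueness}

By symmetry, let $x\ge0$. Call a control \textit{monotone} if $\xi_s,\zeta_s,x_s\ge0$ and $0\le\rho_s\le x_{s-}$. Given an admissible control, set
\[
\hat x_s=\Big(x-\int_t^s\xi^+ds'-\int_t^s\zeta^+dL-\int_t^s\!\!\int_\cZ\rho^+d\Pi\Big)^+ .
\]
Then $0\le\hat x_s\le x_s^+$. The process $\hat x$ is generated by the monotone control $(\xi^+1_{\{\hat x_->0\}},\zeta^+1_{\{\hat x_->0\}},\rho^+\wedge\hat x_-)$, which is admissible and costs no more. So only monotone controls need be considered in \eqref{value}.

\begin{lem}\label{lem-verif}
Let $(u,\psi)$ be a bounded solution on $[0,T']$, where $T'\le T$. For every monotone control,
\begin{equation}\label{dpp}
u_t(y)x^q\le E_t\big[u_{T'}(y_{T'})x_{T'}^q+\cC_{T'}\big].
\end{equation}
Equality holds for the feedback control \eqref{feedback} built from $u$.
\end{lem}

\begin{proof}
By \eqref{gbsde} and the product rule,
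\begin{align*}
d(Yx^q)+d\cC={}&\big[\eta\xi^q-qYx^{q-1}\xi+r\eta^{1-p}Y^px^q\big]ds+\big[\nu\zeta^q-qYx^{q-1}\zeta+r\nu^{1-p}Y^px^q\big]dL\\
&+\int_\cZ\big[\gamma\rho^q+Y(x_--\rho)^q-\fm(\gamma,Y)x_-^q\big]\mu(dz)\,ds+d\tilde M .
\end{align*}
Here $\tilde M$ is the sum of $\int x_-^q\,dM$ and a compensated Poisson integral with bounded integrand, so it is a martingale. The first two brackets are nonnegative by Young's inequality, and the third by the definition of $\fm$. All three vanish for \eqref{feedback}. That control is well defined and monotone, since its state is
\begin{equation}\label{xstar}
x^*_s=x\exp\Big(-\int_t^s\Big(\frac Y\eta\Big)^{p-1}ds'-\int_t^s\Big(\frac Y\nu\Big)^{p-1}dL\Big)\prod\Big(1-\frac{Y^{p-1}}{\gamma^{p-1}+Y^{p-1}}\Big),
\end{equation}
where the product runs over the finitely many atoms of $\Pi$ in $(t,s]\times\cZ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
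Let $(u,\psi)$ be the solution from Proposition \ref{prop-exist}. Apply \eqref{dpp} to $u^N$ with $T'=T$ and any admissible monotone control. This gives $u^N_t(y)x^q\le V_t(x,y)$, and hence $u_t(y)x^q\le V_t(x,y)$.

Let $(\tilde u,\tilde\psi)$ be any strong solution, and use its feedback control. Equality in \eqref{dpp} and Fatou's lemma show that $\liminf_{T'\uparrow T}\tilde u_{T'}(y_{T'})(x^*_{T'})^q<\infty$ a.s. Since $\tilde u_{T'}(y_{T'})\to\infty$ and $x^*$ is monotone, $x^*_{T'}\to0$. The control is therefore admissible, and $E_t\cC_T\le\tilde u_t(y)x^q$ by monotone convergence. Taking $\tilde u=u$ proves (ii). For general $\tilde u$ it proves $u\le\tilde u$.

By Lemma \ref{lem-upper} and the lower bound for $u$, we also have $\tilde u\le Cu$. Take $x=1$ and the feedback control of $u$. Applying Lemma \ref{lem-verif} first to $\tilde u$ and then to $u$, we obtain
\[
\tilde u_t(y)\le C\,E_t\big[u_{T'}(y_{T'})(x^*_{T'})^q\big]+E_t\cC_{T'}=C\big(u_t(y)-E_t\cC_{T'}\big)+E_t\cC_{T'} .
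\]
By (ii), $E_t\cC_{T'}\to u_t(y)$ as $T'\uparrow T$. Hence $\tilde u=u$, and comparing martingale parts gives $\tilde\psi=\psi$. This proves (i), and (iii) is contained in Proposition \ref{prop-exist}.
\end{proof}

\section{Asymptotics near the terminal time}

\subsection{The profile and the optimal strategy}

\begin{proof}[Proof of Theorem \ref{thm-asym}]
Write $\tau=T-t$.

\textbf{Step 1:} We prove (i). Fix $\eps\in(0,\kappa/4]$ and $(t,y)$ with $2\tau\le\tau_\eps$. Put $\bk^\pm=\bk_t(y)\pm\eps(-1,1,1)\in\cK$. By $(\cA1)$ there is $\eps'>0$, depending only on $\eps$ and $\Lambda$, such that $|\bk_s(y_s)-\bk_t(y)|\le\eps$ up to the stopping time
\[
S=T\wedge\inf\big\{s\ge t:\ |\bk_s(y)-\bk_t(y)|+|y_s-y|\ge\eps'\big\}.
\]
Thus Lemma \ref{lem-barrier} applies with $\bk^\pm$ up to time $S$. By Assumption \ref{ass2} and \eqref{Lbound},
\[
P:=\bP(S<T\,|\,\bar\sF_t)=o(\tau^\vt)\quad\text{uniformly in }(\omega,y).
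\]

Let $T'=T-\eps\tau$. By \eqref{twosided}, $u\le C(\eps\tau)^{-r}$ on $[t,T']$. Choose a deterministic $T''\in(t,T')$ such that $U^+(T'-T'',\cdot\,;\bk)$ exceeds this bound for all $\bk\in\cK$. Apply Theorem \ref{thm-comp} to $u_s(y_s)$ and $U^+(T'-s,y_s;\bk^+)$ on $[t,S\wedge T'']$. Only the event $\{S<T''\}$ contributes, so
\[
u_t(y)\le(1+\eps)\,U((1-\eps)\tau,y;\bk^+)+C(\eps\tau)^{-r}P .
\]
Similarly, the subsolution $U^-(T+\eps\tau-s,y_s;\bk^-)$ is bounded by $C(\eps\tau)^{-r}$. By \eqref{twosided}, $u_{T''}$ exceeds this bound when $T''$ is close enough to $T$. Theorem \ref{thm-comp} then gives
\[
u_t(y)\ge(1-\eps)\,U((1+\eps)\tau,y;\bk^-)-C(\eps\tau)^{-r}P .
\]

Since $\Phi$ is increasing and concave, $\Phi(az)/\Phi(z)$ lies between $1$ and $a$ for all $a,z>0$. Hence
\[
U((1\mp\eps)\tau,y;\bk^\pm)=(1+O(\eps))\,U(\tau,y;\bk_t(y))
\]
uniformly. As $U\ge c\tau^{\vt-r}$, we arrive at
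\[
\Big|\frac{u_t(y)}{U(\tau,y;\bk_t(y))}-1\Big|\le C\eps+C\eps^{-r}\tau^{-\vt}P .
\]
Take the supremum over rational $y$, let $t\uparrow T$, and then let $\eps\downarrow0$.

\textbf{Step 2:} We prove (ii). Put $t_1=t+\tau^{1+\vt}$. By \eqref{constant} and the continuity of $\bk_\cdot(0)$, we have $\sup_{s\in[t,t_1]}|\ell_t/\ell_s-1|\to0$ a.s. By \eqref{twosided}, $\int_t^{t_1}(Y/\eta)^{p-1}ds\le C\tau^\vt$. With probability tending to one, $\Pi$ has no atom in $(t,t_1]\times\cZ$. Since $(Y_s/\nu_s)^{p-1}dL_s=dL_s/\ell_s$, formula \eqref{xstar} yields
\[
\sup_{s\in[t,t_1]}\big|x^*_s-e^{-L_s/\ell_t}\big|\to0\quad\text{in probability.}
\]
By Skorohod's formula, $(\cA2)$ and the Dambis--Dubins--Schwarz theorem, there is a Brownian motion $\tilde B$ with
\[
L_{t_1}\ge\sup\{\tilde B_v:\ v\le\kappa\tau^{1+\vt}\}-\Lambda\tau^{1+\vt}.
\]
Because $\ell_t\asymp\tau^{\frac12+\vt}=o(\tau^{(1+\vt)/2})$, it follows that $L_{t_1}/\ell_t\to\infty$ in probability. So $x^*_{t_1}$ and $e^{-L_{t_1}/\ell_t}$ both tend to zero, and monotonicity extends the convergence to $[t,T]$. When $\Pi$ has no atom in $(t,t_1]\times\cZ$, we also have
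\[
1\ge\int_t^T\zeta^*dL\ge1-x^*_{t_1}-C\tau^\vt .
\]

\textbf{Step 3:} We prove (iii). Let $b_t$ be the first ratio in (iii). For $a>0$, let $u^{(a)}$ be the solution with $\nu$ replaced by $a\nu$. The control \eqref{feedback} is admissible for the modified problem, so
\[
u^{(a)}_t(0)\le u_t(0)\big(1+(a-1)b_t\big).
\]
By \eqref{constant}, $u^{(a)}_t(0)/u_t(0)\to a^{1/q}$ in $L^\infty$. Thus $(a-1)b_t\ge a^{1/q}-1-o(1)$ uniformly in $\omega$. Divide by $a-1$, let $t\uparrow T$, and then let $a\to1$ from each side. This gives $b_t\to1/q$. Replacing $\eta$ by $a\eta$ multiplies \eqref{constant} by $a^{1/p}$, so the same argument shows that the second ratio tends to $1/p=1-1/q$.
\end{proof}

\subsection{An example with continuous coefficients}

We construct events that depend on $W$ alone and are unlikely, but become very likely once the price is conditioned to escape from the barrier.

\begin{proof}[Proof of Proposition \ref{prop-example}]
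\textbf{Step 1:} For $n\ge1$, choose $\tau_n\in(0,T\wedge1)$ with $\tau_{n+1}\le\tau_n/2$, and put
\[
t_n=T-\tau_n,\qquad s_n=t_n+\tau_n/2,\qquad l_n=\tau_n^{\frac12+\vt},\qquad N_n=\log\frac{\tau_n}{4l_n^2}.
\]
Take $\tau_n$ so small that $N_n\ge4^{n+1}$. Define
\[
I_n=\int_{t_n+l_n^2}^{t_n+\tau_n/4}\frac{dW_s}{\sqrt{s-t_n}},\qquad A_n=\{I_n>N_n^{3/4}\}.
\]
Since $I_n$ has variance $N_n$, we have $\bP(A_n)\le N_n^{-1/2}\le2^{-n-1}$.

Let $\chi_n$ equal $0$ before $t_n+\tau_n/4$, equal $1$ after $s_n$, and be linear in between. Set $\eta=1+\sup_n1_{A_n}\chi_n$. This process is adapted. It is continuous, because $\chi_n\ge\chi_{n+1}$ makes each path equal to $1$ or to some $1+\chi_n$. It equals $1$ identically outside $\bigcup_nA_n$, hence with probability at least $1/2$.

Let $u$ be the solution for this $\eta$, and let $u^{[1]},u^{[2]}$ be the solutions for $\eta\equiv1$ and $\eta\equiv2$. Theorem \ref{thm-asym} applies to the last two. It therefore suffices to prove that, for large $n$,
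\begin{equation}\label{gap}
u_{t_n}(0)-u^{[1]}_{t_n}(0)\ge c\,\tau_n^{\vt-r}\quad\text{a.s.}
\end{equation}

\textbf{Step 2:} Start the price from $(t_n,0)$. Put $Y_s=u_s(y_s)$ and $\Delta_s=Y_s-u^{[1]}_s(y_s)$. By Theorem \ref{thm-main}(ii), $\Delta\ge0$. Since $\eta\ge1$ and $r\big(Y^p-(Y-\Delta)^p\big)\le qY^{p-1}\Delta$, equation \eqref{gbsde} shows that $\Gamma\Delta$ is a supermartingale on $[t_n,s_n]$, where
\[
\Gamma_s=\exp\Big(-q\int_{t_n}^sY^{p-1}(ds'+dL)\Big).
\]
By \eqref{twosided}, $Y^{p-1}\le C/\tau_n$ on this interval, and $Y^{p-1}\le C/l_n$ when the price is at the barrier. So $\Gamma_{s_n}\ge c\exp(-CL_{s_n}/l_n)$.

The process $R_s=l_n+y_s-L_s$ is a standard Brownian motion started from $l_n$ at time $t_n$. Let
\[
O_n=\Big\{\min_{[t_n,s_n]}R>0\Big\},\qquad O_n'=\{2\sqrt{\tau_n}\le R_{s_n}\le3\sqrt{\tau_n}\}.
\]
On $O_n$ we have $L_{s_n}\le l_n$, and on $O'_n$ we have $y_{s_n}\ge\sqrt{\tau_n}$. On $A_n\in\sF_{s_n}$, the process $\eta$ equals $2$ throughout $[s_n,T]$, so $u_{s_n}=u^{[2]}_{s_n}$ there by Theorem \ref{thm-main}(ii). Theorem \ref{thm-asym}(i) then gives $\Delta_{s_n}\ge c\tau_n^{-r}$ on $A_n\cap O_n'$ for large $n$. The intersection $A_n\cap O_n\cap O_n'$ is independent of $\bar\sF_{t_n}$. Hence
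\begin{equation}\label{gap2}
\Delta_{t_n}\ge c\,\tau_n^{-r}\,\bP(A_n\cap O_n\cap O'_n)\ge c\,\tau_n^{-r}\frac{l_n}{3\sqrt{\tau_n}}\,\bQ_n(A_n\cap O'_n),
\end{equation}
where $d\bQ_n=1_{O_n}(R_{s_n}/l_n)\,d\bP$. Note that $l_n/\sqrt{\tau_n}=\tau_n^\vt$.

\textbf{Step 3:} Under the probability $\bQ_n$, the process $R$ is a three-dimensional Bessel process on $[t_n,s_n]$; see \cite{RY}. By scaling, $\bQ_n(O'_n)$ converges to a positive constant. By Girsanov's theorem, $W-2^{-1/2}\int ds/R_s$ is a $\bQ_n$-Brownian motion on the same interval. Therefore $I_n=I_n'+2^{-1/2}Z_n$, where $I'_n$ is centered Gaussian with variance $N_n$ under $\bQ_n$, and
\[
Z_n=\int_{l_n^2}^{\tau_n/4}\frac{dv}{\sqrt v\,R_{t_n+v}} .
\]
Put $Z_n'=\int_{l_n^2}^{\tau_n/4}v^{-3/2}R_{t_n+v}\,dv$. The Cauchy--Schwarz inequality gives $Z_nZ'_n\ge N_n^2$. For $v\ge l_n^2$ we have $E^{\bQ_n}R_{t_n+v}\le(l_n^2+3v)^{1/2}\le2\sqrt v$, so $E^{\bQ_n}Z_n'\le2N_n$. By Markov's inequality, $\bQ_n(Z_n<N_n^{7/8})\le2N_n^{-1/8}$. It follows that $\bQ_n(A_n)\to1$, and \eqref{gap2} yields \eqref{gap}.
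\end{proof}

\appendix

\section{A theorem on backward stochastic evolution equations}

Let $\bV\subset\bH\subset\bV'$ be a Gelfand triple of separable Hilbert spaces with pairing $\langle\cdot,\cdot\rangle$. The following result is standard; see \cite[Section 3]{DM}.

\begin{thm}\label{thm-abstract}
Let $\cA_t:\bV\to\bV'$ and $\cB_t:\bH^d\to\bV'$ be $\sF$-predictable, uniformly bounded linear operators such that
\[
2\langle\cA_tv,v\rangle+\|\cB_t^*v\|^2_{\bH^d}\le-c\|v\|_\bV^2+C\|v\|_\bH^2,\qquad v\in\bV .
\]
For $\phi\in L^2(\Omega,\sF_{T'};\bH)$ and $f\in\sL^2(0,T';\bV')$, the equation
\[
-dv_t=(\cA_tv_t+\cB_t\varphi_t+f_t)\,dt-\varphi_t\,dW_t,\qquad v_{T'}=\phi,
\]
has a unique solution in $\big(\sS^2(0,T';\bH)\cap\sL^2(0,T';\bV)\big)\times\sL^2(0,T';\bH^d)$. Its norm is at most a constant times the sum of the norms of $\phi$ and $f$.
\end{thm}

\section{The self-similar profile}

\begin{lem}\label{lem-ode}
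Problem \eqref{ode} has a solution with values in $[0,1]$. Every such solution satisfies $\Phi'>0$ and $\Phi''\le0$ on $[0,\infty)$.
\end{lem}

\begin{proof}
The function $\Phi_0(z)=\sqrt{2/\pi}\int_0^ze^{-v^2/2}dv$ satisfies $\Phi_0''+z\Phi_0'=0$ and $\Phi_0\ge\Phi_0^p$. So it is a lower solution of the ODE, while the constant $1$ is an upper solution. Hence there is a solution $\Phi_n$ on $[0,n]$ with boundary values $0$ and $1$ such that $\Phi_0\le\Phi_n\le1$. The ODE can be written as
\[
\big(e^{z^2/2}\Phi'\big)'=-2re^{z^2/2}(\Phi-\Phi^p).
\]
This gives local $C^2$ bounds for $\Phi_n$, and a subsequence converges to a solution of \eqref{ode}.

For any solution with values in $[0,1]$, the same identity shows that $e^{z^2/2}\Phi'$ is nonincreasing. Suppose $\Phi'(z_0)\le0$. Then $\Phi$ is nonincreasing on $[z_0,\infty)$ and tends to $1$, so it equals $1$ there. Uniqueness for the initial value problem gives $\Phi\equiv1$, a contradiction. Thus $\Phi'>0$, and $\Phi''=-z\Phi'-2r(\Phi-\Phi^p)\le0$.
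\end{proof}

\begin{rmk}
The solution is unique. Indeed, the proof of Theorem \ref{thm-asym} applies to any such $\Phi$, and for $\alpha=\frac12$ and $\eta=\nu=1$ it shows that $\Phi(z)=\lim_{\tau\downarrow0}\tau^ru_{T-\tau}(z\sqrt\tau)$.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{AJK} S. Ankirchner, M. Jeanblanc and T. Kruse, \textit{BSDEs with singular terminal condition and a control problem with constraints}, SIAM J. Control Optim., 52 (2014), pp. 893--913.

\bibitem{BQ} E. Bayraktar and J. Qiu, \textit{Controlled reflected SDEs and Neumann problem for backward SPDEs}, Ann. Appl. Probab., 29 (2019), pp. 2819--2848.

\bibitem{BMO} C. Belak, J. Muhle-Karbe and K. Ou, \textit{Optimal trading with general signals and liquidation in target zone models}, arXiv:1808.00515, 2018.

\bibitem{BPT} H. Brezis, L. A. Peletier and D. Terman, \textit{A very singular solution of the heat equation with absorption}, Arch. Rational Mech. Anal., 95 (1986), pp. 185--209.

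\bibitem{BLL} R. Buckdahn, J. Li and Y. Li, \textit{Stochastic differential games with random coefficients and state constraints: associated stochastic Hamilton--Jacobi--Bellman--Isaacs equations with Neumann boundary conditions}, arXiv:2610.28062, 2026.

\bibitem{DM} K. Du and Q. Meng, \textit{A revisit to $W^n_2$-theory of super-parabolic backward stochastic partial differential equations in $\bR^d$}, Stochastic Process. Appl., 120 (2010), pp. 1996--2015.

\bibitem{EQW} R. Elliott, J. Qiu and W. Wei, \textit{Optimal liquidation in target zone models and Neumann problem of backward SPDEs with singular terminal condition}, arXiv:1911.01634, 2019.

\bibitem{GHQ} P. Graewe, U. Horst and J. Qiu, \textit{A non-Markovian liquidation problem and backward SPDEs with singular terminal conditions}, SIAM J. Control Optim., 53 (2015), pp. 690--711.

\bibitem{GHS} P. Graewe, U. Horst and E. S\'er\'e, \textit{Smooth solutions to portfolio liquidation problems under price-sensitive market impact}, Stochastic Process. Appl., 128 (2018), pp. 979--1006.

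\bibitem{Kr} P. R. Krugman, \textit{Target zones and exchange rate dynamics}, Quart. J. Econom., 106 (1991), pp. 669--682.

\bibitem{KP} T. Kruse and A. Popier, \textit{Minimal supersolutions for BSDEs with singular terminal condition and application to optimal position targeting}, Stochastic Process. Appl., 126 (2016), pp. 2554--2592.

\bibitem{LM} J.-L. Lions and E. Magenes, \textit{Non-Homogeneous Boundary Value Problems and Applications}, Vols. I and II, Springer, 1972.

\bibitem{MV} M. Marcus and L. V\'eron, \textit{Initial trace of positive solutions of some nonlinear parabolic equations}, Comm. Partial Differential Equations, 24 (1999), pp. 1445--1499.

\bibitem{NS} E. Neuman and A. Schied, \textit{Optimal portfolio liquidation in target zone models and catalytic superprocesses}, Finance Stoch., 20 (2016), pp. 495--509.

\bibitem{PZ} E. Pardoux and S. Zhang, \textit{Generalized BSDEs and nonlinear Neumann boundary value problems}, Probab. Theory Related Fields, 110 (1998), pp. 535--558.

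\bibitem{Po} A. Popier, \textit{Backward stochastic differential equations with singular terminal condition}, Stochastic Process. Appl., 116 (2006), pp. 2014--2056.

\bibitem{RY} D. Revuz and M. Yor, \textit{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\end{thebibliography}

\end{document}
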